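\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\LC}{\R_{LC}\langle\langle X\rangle\rangle}
\newcommand{\wf}{\mathbin{\hat{\circ}}}
\newcommand{\fb}{\hat{@}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hP}{\widehat{\mathcal{P}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title[Identification under Additive Static Feedback]{Identifying a Chen-Fliess Series from Its Free Response under Additive Static Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks whether a proper, locally convergent Chen-Fliess series is determined by the zero-input response of a loop closed with a known static feedback law. The plant is assumed to have a nonzero response to the constant term of the law, which is necessary. No convergent law suffices, nor do all the laws in a finite dimensional space of convergent laws taken together. For single-input, single-output plants, however, any one formal law of irrational Gevrey order identifies every such plant. In this case a law can fail only if it converges or has rational Gevrey order and finite nonzero type, and each such order and type is attained by a law that fails for some plant. For several inputs and one output, the Gevrey orders of the components of the law guarantee identification exactly when they are distinct and none is rational. The same holds for several outputs if the law is a function of the sum of their squares. The proofs extend the theorem of Maillet, Ramis, Malgrange and Sibuya from differential equations to Chen-Fliess series. Finally, a two-parameter family of hyperbolic tangent laws is shown to identify the same plants.
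\end{abstract}

\maketitle

\section{Introduction}

Let $F_c$ be an input-output system given by a Chen-Fliess series \cite{Fliess} with proper generating series $c$, and let $f_d$ be a formal static map. Venkatesh and Gray \cite{VG} showed that the additive feedback connection of $F_c$ and $f_d$ has a generating series, the \emph{Wiener-Fliess feedback product} $c\fb d$, whether or not $d$ converges. Its coefficients on the words $x_0^n$ describe the \emph{free response} of the loop, that is, the output when no external input is applied. They are used in \cite{VG} to show that feedback can destroy global convergence. The question considered here is how much of the plant they retain. Can one law $d$, chosen without knowledge of the plant, make all of $c$ recoverable from the free response?

The open-loop version of this question has a long history. Sussmann \cite{Sussmann} proved that every analytic system has an input separating all of its distinguishable states. The closest earlier result is due to Sontag and Wang \cite{SW}, who showed that a generic smooth input does this for all analytic systems at once, and that no analytic input does. Families of inputs that identify bilinear systems are given in \cite{SWM}, and identification of linearly parameterized models from one experiment is studied in \cite{BHOT}. For linear plants it is classical that a nonlinear or switching regulator can restore identifiability in closed loop \cite{GLS}. These results do not settle the present question. A nonlinear plant can contain a copy of an analytic regulator. Moreover, the input in a closed loop is produced by the unknown plant and cannot be chosen generically.

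The answer depends on the rate at which the law diverges. Consider locally convergent plants with one input and one output whose response to the constant input $f_d(0)$ is nonzero. It will be shown that every law of irrational Gevrey order, for example $\sum_n (n!)^{\sqrt2}y^n$, identifies all of them. So does every divergent law of Gevrey order zero. On the other hand, no convergent law identifies any plant, and each rational order contains a law that fails for some plant. For several inputs, the tuples of orders that guarantee identification are also determined exactly. The results concern noise-free data, and no claim of stability is made.

The main tool is a growth theorem. By the work of Maillet, Ramis, Malgrange and Sibuya \cite{Maillet,Ramis,Malgrange,Sibuya}, summarized in \cite{GG}, a formal solution of a nontrivial analytic differential equation has rational Gevrey order. A locally convergent series need not have a finite dimensional realization, so this theorem does not apply directly to $F_c$. It is extended here to a class of integral operators in several unknowns. The class contains all locally convergent Fliess operators and allows time to be replaced by a root of the output. After this change of variable, the closed-loop input is essentially the law itself, whatever the plant may be.

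Section~\ref{sec:prelim} fixes the notation and reduces the problem to a property of the closed-loop input. Section~\ref{sec:adm} introduces the class of operators, and Section~\ref{sec:growth} proves the growth theorem. The main results appear in Section~\ref{sec:single}. Families of convergent laws are treated in Section~\ref{sec:conv}, which is followed by the conclusions.

\section{Preliminaries}\label{sec:prelim}

Let $X^\ast$ be the set of words over $X=\{x_0,x_1,\ldots,x_m\}$, where $m\geq1$. The letters $x_1,\ldots,x_m$ are called \emph{input letters}. A series $c=\sum_{\eta\in X^\ast}(c,\eta)\eta$ is \emph{proper} if $(c,\emptyset)=0$, and its \emph{order} is the least length of a word in its support. It is \emph{locally convergent} if $|(c,\eta)|\leq KM^{|\eta|}|\eta|!$ for some $K,M>0$ and all $\eta$. The space of real scalar series of this kind is written $\LC$. It is closed under the shuffle product, under $c\mapsto x_ic$, and under the left shifts defined by $(x_i^{-1}c,\eta)=(c,x_i\eta)$.

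Throughout, a \emph{plant} is a proper, locally convergent series with coefficients in $\R^\ell$. A \emph{law} is a commutative formal power series $d$ in $\ell$ variables with coefficients in $\R^m$. It is identified with the formal map $f_d$ that it generates.

\subsection{Formal Fliess Operators}

For $v=(v_0,\ldots,v_m)\in\C^{m+1}[[t]]$, put
\[
\cE_\emptyset[v]=1,\qquad \cE_{x_i\eta}[v]=\int_0^t v_i\,\cE_\eta[v],\qquad
\cF_c[v]=\sum_{\eta\in X^\ast}(c,\eta)\,\cE_\eta[v].
\]
The sum converges $t$-adically. The formal Fliess operator is $F_c[u]=\cF_c[1,u]$, and shuffle products of series correspond to products of outputs. The definitions give
\begin{align}
\frac{d}{dt}\cF_c[v]&=\sum_{i=0}^m v_i\,\cF_{x_i^{-1}c}[v],\label{eq:diff}\\
F_c[u]\circ T&=\cF_c[T',\,T'\cdot(u\circ T)],\qquad T\in t\R[[t]].\label{eq:time}
\end{align}
In addition, $F_c[u]-F_c[0]=O(t^{k+1})$ whenever $u=O(t^k)$. For $a\in\R^m$, the substitution $x_i\mapsto x_i+a_ix_0$, $i\geq1$, defines a linear bijection $c\mapsto c^a$ of $\LC$ with $F_{c^a}[u]=F_c[a+u]$.

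The uniqueness of generating series is needed in the following form.

\begin{lemma}\label{lem:unique}
Let $N\geq0$. If $F_e[u]=0$ for all $u\in t^N\R^m[t]$, then $e=0$.
\end{lemma}

\begin{proof}
Let $e^{(n)}$ be the part of $e$ supported on words of length $n$. Applying \eqref{eq:time} to the input $u(t/\epsilon)$ with $T=\epsilon t$ gives $\sum_n\epsilon^nF_{e^{(n)}}[u]=0$ for all $\epsilon\neq0$. Hence $F_{e^{(n)}}$ vanishes on $t^N\R^m[t]$. This set is dense in $L_1^m[0,1]$, and $e^{(n)}$ is a polynomial, so $F_{e^{(n)}}$ vanishes on $L_1^m[0,1]$. A Fliess operator determines its generating series \cite{Fliess}, and thus $e^{(n)}=0$.
\end{proof}

\subsection{Free Responses and Universal Inputs}

Two results of \cite{VG} are used. First, for a plant $c$ the Wiener-Fliess composition product $d\wf c$ satisfies $F_{d\wf c}[u]=f_d(F_c[u])$, and it is locally convergent when $d$ converges \cite[Theorems 3.1 and 6.1]{VG}. Second, $c\fb d$ is the generating series of the closed loop \cite[Theorem 5.2]{VG}. In particular, the free response $y=\sum_n(c\fb d,x_0^n)\,t^n/n!$ satisfies
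\begin{equation}\label{eq:loop}
y=F_c[u],\qquad u=f_d(y).
\end{equation}
It is the only solution in $t\R^\ell[[t]]$, since $F_c[f_d(y)]$ modulo $t^{n+1}$ depends only on $y$ modulo $t^n$. The series $u$ is the \emph{closed-loop input}.

\begin{definition}
A law \emph{identifies} a plant $c$ if no other plant has the same free response under that law. An input $u\in\R^m[[t]]$ is \emph{universal} if $F_e[u]\neq0$ for every nonzero $e\in\LC$.
\end{definition}

\begin{lemma}\label{lem:reduce}
Let $u$ be the closed-loop input of $c$ under $d$. A plant $c'$ has the same free response as $c$ if and only if $F_{c'-c}[u]=0$. Hence $d$ identifies $c$ if and only if $u$ is universal.
\end{lemma}

\begin{proof}
By uniqueness in \eqref{eq:loop}, $y$ is the free response of $c'$ exactly when $F_{c'}[u]=y$. A series $e\in\LC$ with $F_e[u]=0$ is proper, so adding it to a component of $c$ gives a plant.
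\end{proof}

Let $a=f_d(0)$. If $F_c[a]=0$, then $y=0$ and $u=a$. This input is annihilated by $x_1-a_1x_0$, so $d$ does not identify $c$. The next definition therefore asks for the most that a law can do.

\begin{definition}
A law $d$ is \emph{identifying} if it identifies every plant $c$ with $F_c[f_d(0)]\neq0$.
\end{definition}

The next two lemmas concern inputs that are not universal.

\begin{lemma}\label{lem:shift}
Let $m=1$. If $u$ is not universal, then there exist $e_0,e_1\in\LC$ with $F_{e_0}[u]+uF_{e_1}[u]=0$ and $F_{e_1}[u]\neq0$.
\end{lemma}

\begin{proof}
Choose a nonzero $e\in\LC$ of least order with $F_e[u]=0$, and put $e_i=x_i^{-1}e$. The equation follows from \eqref{eq:diff}. If $F_{e_1}[u]=0$, then also $F_{e_0}[u]=0$. Since $e$ is proper, one of $e_0,e_1$ is nonzero and has smaller order than $e$, which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:holonomic}
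If $u_1$ satisfies a nontrivial homogeneous linear differential equation with coefficients in $\R[t]$, then $F_e[u]=0$ for some nonzero polynomial $e$. The lengths of the words in $e$ are bounded in terms of the order of the equation and the degrees of its coefficients.
\end{lemma}

\begin{proof}
Write the equation as $\sum_{k=0}^r(q_ku_1)^{(k)}=0$ with $q_k\in\R[t]$, and let $I=\int_0^t$. Integrating $r+1$ times gives $\sum_kI^{r+1-k}(q_ku_1)-P=0$ for a polynomial $P(t)$ of degree at most $r$. Since $I(t^ju_1)=j!\,F_{x_1x_0^j}[u]$, the left side, with $P$ held fixed, is $F_e[u]$ for a polynomial $e$. If $e$ were zero, every formal series would solve the differential equation.
\end{proof}

\subsection{Gevrey Order and Type}

For $f=\sum_nf_nt^n\in\C[[t]]$ and $s\geq0$, define the \emph{type} and the \emph{Gevrey order} by
\[
\tau_s(f)=\limsup_{n\to\infty}\frac{|f_n|^{1/n}}{n^s},\qquad
\gamma(f)=\inf\{s\geq0:\tau_s(f)<\infty\}.
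\]
Both take values in $[0,\infty]$. By Stirling's formula, $\tau_s(f)<\infty$ exactly when $|f_n|\leq KM^n(n!)^s$ for some $K,M>0$.

\begin{definition}
A series $f$ has \emph{rational growth} if it converges or if $0<\tau_s(f)<\infty$ for some rational $s>0$.
\end{definition}

Rational growth implies that $\gamma(f)$ is a rational number. The type is unchanged by a fixed shift of the index and by multiplying $f_n$ by a power of $n+1$. It follows that, for $\alpha\neq0$ and $N\geq1$,
\begin{equation}\label{eq:type}
w=\frac{f(\alpha t^N)-f(0)}{t^N}\quad\Longrightarrow\quad
\tau_{s/N}(w)=\big(|\alpha|N^{-s}\tau_s(f)\big)^{1/N}.
\end{equation}
Thus $\gamma(w)=\gamma(f)/N$, and $w$ has rational growth exactly when $f$ does.

\section{Admissible Operators}\label{sec:adm}

This section constructs a class of operators that contains the locally convergent Fliess operators and survives the change of time described in the introduction.

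For an integer $p\geq1$, let $J_p$ act on $\C[[t]]$ by dividing the coefficient of $t^n$ by $n+p$. Then
\begin{equation}\label{eq:J}
\int_0^t t^{p-1}f=t^pJ_pf,\qquad J_p(t^kf)=t^kJ_{p+k}f.
\end{equation}
Let $\cP$ be the smallest unital $\C$-algebra of maps $\C^m[[t]]\to\C[[t]]$ that contains the constant map $t$ and the projections $w\mapsto w_i$, and is closed under every $J_p$. The number of arguments will be clear from the context. Let $\hP$ be the set of sums $\sum_{j\geq0}t^jP_j$ with $P_j\in\cP$. By \eqref{eq:J}, $\hP$ is an algebra closed under every $J_p$ and under sums $\sum_jt^j\Phi_j$ with $\Phi_j\in\hP$. It is therefore closed under composition.

Write $w_i=\sum_nw_{i,n}t^n$ and $D_{i,n}=\partial/\partial w_{i,n}$. The first lemma describes the linearization of these maps.

\begin{lemma}\label{lem:symbol}
Let $\Phi\in\hP$. The coefficient of $t^n$ in $\Phi(w)$ is a polynomial in the $w_{i,k}$ with $k\leq n$, and each $D_{i,n}\Phi$ belongs to $\hP$. For each $w$ and $i$ there are rational functions $\lambda_{i,l}$, finite at infinity, such that
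\[
D_{i,n}\Phi(w)=\sum_{l\geq0}\lambda_{i,l}(n)\,t^{n+l}\qquad\text{for all }n\geq0.
\]
The function $\lambda_{i,l}$ depends only on $w$ modulo $t^{l+1}$.
\end{lemma}

\begin{proof}
The claims hold for constants, for $t$ and for the projections. They pass to sums and, by the Leibniz rule, to products. Applying $J_p$ divides $\lambda_{i,l}(n)$ by $n+l+p$. Hence they hold on $\cP$. In a sum $\sum_jt^jP_j$, only the terms with $j\leq l$ contribute to $\lambda_{i,l}$ or to the coefficient of $t^l$.
\end{proof}

The functions $\lambda_{i,l}$ are called the \emph{symbols} of $\Phi$ at $w$. Convergence is measured by the classical majorant norms
\[
\norm{f}_\rho=16\sup_{n\geq0}\,(n+1)^2|f_n|\rho^n,\qquad 0<\rho\leq1,
\]
with the maximum over components taken for vectors. They are submultiplicative because
\[
\sum_{k=0}^n\frac{1}{(k+1)^2(n-k+1)^2}\leq\frac{16}{(n+1)^2}.
\]
Also $\norm{1}_\rho=16$, $\norm{t}_\rho=64\rho$ and $\norm{J_pf}_\rho\leq\norm{f}_\rho/p$. Bounds in these norms pass to $t$-adic limits.

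\begin{definition}
A map $\Phi\in\hP$ is \emph{admissible} if for every $B>0$ there exist $C>0$ and $\rho_0\in\,]0,1]$ such that $\norm{\Phi(w)}_\rho\leq C$ whenever $\rho\leq\rho_0$ and $\norm{w}_\rho\leq B$.
\end{definition}

\begin{lemma}\label{lem:closure}
Admissible operators have the following properties.
\begin{enumerate}
\item They are closed under sums, products, composition, $J_p$ and $D_{i,n}$. If $\varphi$ is a convergent power series and $\Phi$ is admissible, then so is $\varphi(t\Phi)$.
\item If $\Theta(v,w)$ is admissible, where $v$ is scalar, then $v=1+t\Theta(v,w)$ has a unique solution $v$ for each $w$, and $w\mapsto v$ is admissible.
\item If $e\in\LC$, then $v\mapsto\cF_e[v]$ is admissible. If, in addition, every word in the support of $e$ contains an input letter, then for scalar $v$ one has $\cF_e[v,t^Nvw]=t^{N+1}H(v,w)$ with $H$ admissible.
\end{enumerate}
\end{lemma}

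\begin{proof}
(1) The first four operations are immediate. For $D_{i,n}$, add $\zeta t^n$ to $w_i$ and apply Cauchy's inequality on $|\zeta|\leq1$ to each coefficient. The series $\sum_k\varphi_kt^k\Phi^k$ lies in $\hP$, and it is bounded for small $\rho$ because $\norm{t\Phi}_\rho\leq64\rho C$.

(2) The equation determines the coefficients of $v$ recursively. Put $v^{(0)}=1$ and $v^{(k+1)}=1+t\Theta(v^{(k)},w)$. By \eqref{eq:J}, the ideal $t^k\hP$ is stable under every $J_p$, so substitution into $\Theta$ preserves congruence modulo this ideal. By induction $v^{(k+1)}-v^{(k)}\in t^{k+1}\hP$. Hence the iterates converge $t$-adically to the solution, which lies in $\hP$. Given $B$, take the constants $C,\rho_0$ of $\Theta$ for the bound $\max\{B,17\}$, and decrease $\rho_0$ so that $64\rho_0C\leq1$. Every iterate, and hence the limit, then has norm at most $17$.

(3) For $\eta=x_{i_n}\cdots x_{i_1}$ with $n\geq1$, formula \eqref{eq:J} gives
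\[
\cE_\eta[v]=t^nJ_n\big(v_{i_n}J_{n-1}(v_{i_{n-1}}\cdots J_1v_{i_1})\big).
\]
Thus $\cF_e\in\hP$, and $\norm{v}_\rho\leq B$ implies $\norm{\cE_\eta[v]}_\rho\leq(64\rho B)^n/n!$. The words of length $n$ contribute at most $K(64(m+1)MB\rho)^n$ in total, which is summable for small $\rho$. For the second claim, use \eqref{eq:J} to move one factor $t^N$ to the front. This can only increase the indices of the operators $J_p$. Hence $\cE_\eta[v,t^Nvw]=t^{N+n}P_\eta(v,w)$, where $P_\eta\in\cP$, $\norm{P_\eta}_\rho\leq B_1^n/n!$, and $B_1$ depends only on $N$ and the bound for $(v,w)$. The same estimate now applies to $H=\sum_\eta(e,\eta)t^{|\eta|-1}P_\eta$.
\end{proof}

The next theorem shows that Fliess operators remain admissible when a root of the output is used as the time variable.

\begin{theorem}\label{thm:clock}
Let $c\in\LC$ satisfy $F_c[0]=\alpha t^N+O(t^{N+1})$ with $\alpha\neq0$ and $N\geq1$. For each $u\in t^N\R^m[[t]]$ there is a unique $T_u=t+O(t^2)$ with $F_c[u]\circ T_u=\alpha t^N$. Put $w_u=t^{-N}(u\circ T_u)$. Then for each $e\in\LC$ there is an admissible operator $\Phi_e$, all of whose symbols vanish at infinity, such that
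\[
F_e[u]\circ T_u=\Phi_e(w_u)\qquad\text{for all }u\in t^N\R^m[[t]].
\]
\end{theorem}

\begin{proof}
Since $F_c[u]=\alpha t^N(1+O(t))$, the series $T=T_u$ must be the compositional inverse of $(F_c[u]/\alpha)^{1/N}=t+O(t^2)$. Put $w=w_u$, $v=T'$ and $V=J_1v$, so that $T=tV$. By \eqref{eq:time} and \eqref{eq:diff},
\[
\alpha Nt^{N-1}=v\,\cF_{x_0^{-1}c}[v,t^Nvw]+t^N\sum_{i=1}^m vw_i\,\cF_{x_i^{-1}c}[v,t^Nvw].
\]
The series $y_0=F_c[0]$ converges. The powers of $x_0$ contribute
\[
y_0'(T)=\alpha Nt^{N-1}V^{N-1}+t^NV^N\varphi(tV)
\]
to $\cF_{x_0^{-1}c}[v,t^Nvw]$, where $\varphi$ is a convergent series. By Lemma~\ref{lem:closure}(3), the remaining words contribute $t^{N+1}$ times an admissible operator. Division by $\alpha Nt^{N-1}$ therefore gives
\[
V^{N-1}v=1+t\Psi(v,w)
\]
for an admissible $\Psi$ that depends only on $c$. Integrating $(T^N)'=Nt^{N-1}V^{N-1}v$ yields $V^N=1+NtJ_{N+1}\Psi$. As $V(0)=1$,
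\[
v=(1+t\Psi)\,(1+NtJ_{N+1}\Psi)^{(1-N)/N}=1+t\Theta(v,w),
\]
where $\Theta$ is admissible by Lemma~\ref{lem:closure}(1). By Lemma~\ref{lem:closure}(2), $v=S(w)$ for an admissible $S$ that depends only on $c$.

Define $\Phi_e(w)=\cF_e[S(w),t^NS(w)w]$. This operator is admissible, and \eqref{eq:time} gives the required identity. By \eqref{eq:diff}, $\Phi_e=(e,\emptyset)+tJ_1\Xi$ with $\Xi$ admissible. Its symbols are therefore $O(1/n)$.
\end{proof}

\section{Gevrey Growth of Formal Solutions}\label{sec:growth}

The aim of this section is to determine how fast a formal zero of an admissible operator can diverge. The Newton polygon of the linearization and the removal of a long Taylor polynomial are borrowed from the theory of differential equations \cite{Ramis,Malgrange}. The equation is then examined at a sequence of P\'olya peaks, a device from value distribution theory \cite{Edrei}. At these indices one term dominates all the others.

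\begin{lemma}\label{lem:peak}
Let $\Phi$ be admissible with $\Phi(w)=0$, and let $\lambda_l=\lambda_{m,l}$ be its symbols at $w$ with respect to $w_m$. Assume that one of the following holds:
\begin{enumerate}
\item[(a)] some $\lambda_l$ is nonzero, $\gamma(w_m)>0$, and $\gamma(w_m)>\gamma(w_i)$ for all $i<m$;
\item[(b)] $m=1$ and $\lambda_l(\infty)\neq0$ for some $l$.
\end{enumerate}
Then $w_m$ has rational growth.
\end{lemma}

\begin{proof}
Suppose it does not. In case (a), fix a rational $s'>0$ with $s'<\gamma(w_m)$ and $s'>\gamma(w_i)$ for $i<m$. In case (b), put $s'=0$. In both cases $\tau_{s'}(w_m)=\infty$.

\emph{Step 1: the dominant index.} Let $\nu_l\in\{0,1,\ldots,\infty\}$ be the order of vanishing of $\lambda_l$ at infinity, and put
\[
\mu(s)=\min_{l\geq0}\,(\nu_l+sl),\qquad s\geq0.
\]
Indices beyond the first one that minimizes $\nu_l$ do not affect $\mu$. So $\mu$ is piecewise linear with finitely many corners, all rational. Among $s'$ and the corners greater than $s'$, let $s_0$ be the largest number with $\tau_{s_0}(w_m)=\infty$. Let $s_1$ be the first corner greater than $s_0$, or $\infty$ if there is none. If $s_1<\infty$, then $\tau_{s_1}(w_m)$ is finite, and so it is zero because $w_m$ does not have rational growth.

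Choose $j$ with $\mu(s)=\nu_j+sj$ between $s_0$ and $s_1$. For every $l$,
\begin{equation}\label{eq:polygon}
\nu_j-\nu_l\leq s_0(l-j),\qquad\text{and}\qquad \nu_j-\nu_l\leq s_1(l-j)\ \text{ if }s_1<\infty.
\end{equation}
If $s_1=\infty$, then $\lambda_l=0$ for $l<j$. If $s_0=0$, then case (b) holds and $\nu_j=\mu(0)=0$. In all cases one can therefore fix an integer $L>j$ with
\begin{equation}\label{eq:L}
\nu_j\leq s_0(L-j).
\end{equation}

\emph{Step 2: the peaks.} Write $w=\bar w+t^Lh$, where $\bar w$ is a polynomial of degree less than $L$. For $k\geq1$ put $\beta_k=((k+1)^2|h_{m,k}|)^{1/k}$. The sequence $\beta_k/k^{s_0}$ is unbounded, and $\beta_k/k^{s_1}\to0$ if $s_1<\infty$. There are infinitely many $n_0$ such that $\beta_{n_0}/n_0^{s_0}\geq\beta_k/k^{s_0}$ for all $k\leq n_0$. Given such an $n_0$, put $n=n_0$ if $s_1=\infty$. Otherwise let $n$ maximize $\beta_k/k^{s_1}$ over $k\geq n_0$. Write $b=\beta_n$. Considering first $n_0\leq k\leq n$ and then $k\leq n_0$ shows that
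\[
\beta_k\leq b\,(k/n)^{s_0}\qquad\text{for }1\leq k\leq n.
\]
If $s_1<\infty$, then also $\beta_k\leq b\,(k/n)^{s_1}$ for $k\geq n$.

From now on $n\to\infty$ through these indices, and $C$ denotes constants independent of $n$. By construction,
\begin{equation}\label{eq:b}
b/n^{s_0}\to\infty,\qquad\text{and}\qquad b/n^{s_1}\to0\ \text{ if }s_1<\infty.
\end{equation}
Moreover,
\begin{equation}\label{eq:hm}
|h_{m,n}|=\frac{b^n}{(n+1)^2},\qquad |h_{m,k}|\leq\frac{Cb^k}{(k+1)^2}\quad\text{for }0\leq k\leq n.
\end{equation}
If $s_1<\infty$, the inequality extends to $k\leq n+j$, since $(k/n)^{s_1k}$ is bounded for $n\leq k\leq n+j$. For $i<m$ one has $\gamma(w_i)<s_0$, and hence
\begin{equation}\label{eq:hi}
|h_{i,k}|\leq C(Cn^{s_0})^k\quad\text{for }0\leq k\leq n+j.
\end{equation}

\emph{Step 3: expansion about $\bar w$.} Let $\bar\lambda_{i,l}$ be the symbols of $\Phi$ at $\bar w$. By Lemma~\ref{lem:symbol}, $\bar\lambda_{m,l}=\lambda_l$ for $l<L$. Take $\rho_0$ from the definition of admissibility with $B=\norm{\bar w}_1+1$. Add $\zeta t^k$ to $\bar w_i$ and apply Cauchy's inequality on $|\zeta|\leq1/\norm{t^k}_{\rho_0}$. This gives $\norm{D_{i,k}\Phi(\bar w)}_{\rho_0}\leq C\norm{t^k}_{\rho_0}$, so that
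\begin{equation}\label{eq:symbound}
|\bar\lambda_{i,l}(k)|\leq C\rho_0^{-l}\qquad\text{for all }i,l,k.
\end{equation}

The coefficient of $t^{L+n+j}$ in $\Phi(\bar w+t^Lh)$ is a polynomial in the coefficients of $h$. Its vanishing can be written as
\begin{equation}\label{eq:expand}
0=A+\sum_{l=0}^{n+j}U_l+R,\qquad U_l=\bar\lambda_{m,l}(L+n+j-l)\,h_{m,n+j-l}.
\end{equation}
Here $A$ consists of the constant term and the terms linear in $h_1,\ldots,h_{m-1}$, while $R$ consists of all terms of degree at least two. By \eqref{eq:hm},
\[
|U_j|\geq C^{-1}n^{-\nu_j-2}b^n
\]
for large $n$. It remains to show that the rest of \eqref{eq:expand} is $o(|U_j|)$, which is a contradiction.

\emph{Step 4: the constant and linear terms.} The bound on $\norm{\Phi(\bar w)}_{\rho_0}$, together with \eqref{eq:hi} and \eqref{eq:symbound}, gives $|A|\leq(Cn^{s_0})^n$. This is $o(|U_j|)$ by \eqref{eq:b}.

Let $l<L$ with $l\neq j$ and $\lambda_l\neq0$. The case $l<j$ occurs only if $s_1<\infty$. By \eqref{eq:hm}, its extension to $k\leq n+j$, and \eqref{eq:polygon},
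\[
\frac{|U_l|}{|U_j|}\leq Cn^{\nu_j-\nu_l}b^{j-l}\leq
\begin{cases}
C(b/n^{s_1})^{j-l}, & l<j,\\
C(n^{s_0}/b)^{l-j}, & l>j.
\end{cases}
\]
Both bounds tend to zero. For $l\geq L$, use \eqref{eq:hm}, \eqref{eq:symbound} and the inequality $n\leq(n+j-l+1)(l+1)$. Once $b\rho_0\geq2$, they give
\[
\sum_{l=L}^{n+j}|U_l|\leq\frac{Cb^{n+j}}{n^2}\sum_{l\geq L}\frac{(l+1)^2}{(b\rho_0)^{l}}\leq\frac{Cb^{n+j-L}}{n^2}.
\]
By \eqref{eq:L} and \eqref{eq:b},
\begin{equation}\label{eq:tail}
\frac{b^{n+j-L}}{n^2|U_j|}\leq Cn^{\nu_j}b^{j-L}\leq C(n^{s_0}/b)^{L-j}\to0.
\end{equation}

\emph{Step 5: the nonlinear terms.} Regard $h$ for the moment as a variable. The derivative $\partial R/\partial h_{i,k}$ is zero if $k>n+j$. Otherwise it is the difference of the symbols of index $n+j-k$ at $\bar w+t^Lh$ and at $\bar w$, evaluated at $L+k$. If $k\geq n$, this index is less than $L$, and the difference vanishes by Lemma~\ref{lem:symbol}. So $R$ is unchanged when $h$ is replaced by its truncation $\tilde h$ to degrees less than $n$.

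By \eqref{eq:b}, \eqref{eq:hm} and \eqref{eq:hi}, $\norm{\tilde h}_{1/b}\leq C$. Hence $\norm{\bar w+\zeta t^L\tilde h}_{1/b}\leq C$ on the disk $|\zeta|\leq b^L$. Since $\Phi$ is admissible and $b\to\infty$, the coefficient of $t^{L+n+j}$ in $\Phi(\bar w+\zeta t^L\tilde h)$ is bounded on this disk by $Cb^{L+n+j}/n^2$. This coefficient is a polynomial in $\zeta$, and $R$ is the sum of its terms of degree at least two at $\zeta=1$. Cauchy's inequalities give
\[
|R|\leq\frac{Cb^{L+n+j}}{n^2}\sum_{r\geq2}b^{-rL}\leq\frac{Cb^{n+j-L}}{n^2},
\]
which is $o(|U_j|)$ by \eqref{eq:tail}.
\end{proof}

The condition on the linearization can now be removed.

\begin{theorem}\label{thm:indep}
Suppose that $\gamma(w_1),\ldots,\gamma(w_m)\in[0,\infty]$ are distinct and that none is a rational number. If $\Phi$ is admissible and $\Phi(w)=0$, then $\Phi$ is identically zero.
\end{theorem}

\begin{proof}
The proof is by induction on $m$. Assume that $w_m$ has the largest order. This order is positive, and $w_m$ does not have rational growth. By Lemma~\ref{lem:peak}(a), every admissible $\Phi$ with $\Phi(w)=0$ satisfies $D_{m,n}\Phi(w)=0$ for all $n$. Each $D_{m,n}\Phi$ is again admissible, so all iterated derivatives of $\Phi$ in the coefficients of $w_m$ vanish at $w$. The coefficients of $\Phi$ are polynomials, and hence
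\[
\Phi(w_1,\ldots,w_{m-1},z)=0\qquad\text{for all }z\in\C[[t]].
\]
This settles the case $m=1$. If $m>1$ and $z\in\C[t]$, then $\Phi(\cdot,z)$ is admissible and vanishes identically by the induction hypothesis. Each coefficient of $\Phi$ involves only finitely many coefficients of $z$, so $\Phi=0$.
\end{proof}

\section{Identification by a Single Feedback Law}\label{sec:single}

This section determines which rates of divergence force a law to be identifying. Put $\chi(y)=y$ if $\ell=1$, and $\chi(y)=y_1^2+\cdots+y_\ell^2$ if $\ell>1$. The laws considered have the form $f_d=g\circ\chi$ with $g\in\R^m[[z]]$. For a single output this is no restriction.

The first lemma puts the loop in the form required by Theorem~\ref{thm:clock}.

\begin{lemma}\label{lem:normal}
Let $a=g(0)$, let $c$ be a plant with $F_c[a]\neq0$, and let $u$ be its closed-loop input under $g\circ\chi$. Put $\bar c=\chi\wf c^a$ and $\bar u=u-a$. Then $\bar c\in\LC$, and $F_{\bar c}[0]=\alpha t^N+O(t^{N+1})$ for some $\alpha\neq0$ and $N\geq1$. Furthermore,
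\begin{equation}\label{eq:normal}
\bar u=g(F_{\bar c}[\bar u])-a\in t^N\R^m[[t]],\qquad
w_{\bar u}=\frac{g(\alpha t^N)-g(0)}{t^N},
\end{equation}
where $w_{\bar u}$ is formed with respect to $\bar c$. The input $u$ is universal if and only if $\bar u$ is.
\end{lemma}

\begin{proof}
The series $\bar c$ is proper and locally convergent, and $F_{\bar c}[0]=\chi(F_c[a])$ is nonzero because the coefficients are real. The equation for $\bar u$ restates \eqref{eq:loop}. If $\bar u=O(t^k)$ with $k<N$, then $F_{\bar c}[\bar u]=O(t^{k+1})$, and so $\bar u=O(t^{k+1})$. By induction $\bar u=O(t^N)$. Composing the equation for $\bar u$ with $T_{\bar u}$ gives $w_{\bar u}$. The last claim holds because $e\mapsto e^a$ is a linear bijection of $\LC$.
\end{proof}

The converse statements below use the series
\[
G_s(z)=\sum_{n\geq0}(-1)^n\,\Gamma(1+2sn)\,z^{2n+1},\qquad s\geq0.
\]
Stirling's formula gives $\gamma(G_s)=s$ and $0<\tau_s(G_s)<\infty$. If $2s=p/q$ is rational, then $\Gamma(1+2s(n+q))/\Gamma(1+2sn)$ is a polynomial in $n$. In that case $G_s(\kappa t^k)$ satisfies a nontrivial homogeneous linear differential equation with polynomial coefficients, for every $\kappa>0$ and every integer $k\geq1$.

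The first main result covers any number of inputs.

\begin{theorem}\label{thm:main}
For $s_1,\ldots,s_m\in[0,\infty]$, the following are equivalent:
\begin{enumerate}
\item Every law $g\circ\chi$ with $\gamma(g_i)=s_i$, $i=1,\ldots,m$, is identifying.
\item The $s_i$ are distinct, and none is a rational number.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (2), let $c$ be a plant with $F_c[g(0)]\neq0$, and use the notation of Lemma~\ref{lem:normal}. Suppose that $F_e[\bar u]=0$ with $e\in\LC$. Theorem~\ref{thm:clock}, applied to $\bar c$, gives $\Phi_e(w_{\bar u})=0$. By \eqref{eq:normal} and \eqref{eq:type}, the components of $w_{\bar u}$ have orders $s_i/N$. Hence $\Phi_e=0$ by Theorem~\ref{thm:indep}. The identity in Theorem~\ref{thm:clock} now shows that $F_e$ vanishes on all of $t^N\R^m[[t]]$, and Lemma~\ref{lem:unique} gives $e=0$. Thus $u$ is universal, and the law identifies $c$ by Lemma~\ref{lem:reduce}.

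Now suppose that (2) fails. Series of every order in $[0,\infty]$ exist, so only the relevant components of $g$ need to be specified. Take the plant $c=(x_0,0,\ldots,0)$, whose output is $(t,0,\ldots,0)$ for every input. Its closed-loop input is $g(t)$ if $\ell=1$ and $g(t^2)$ otherwise. If $s_i=s_k$ with $i\neq k$, choose $g_i=g_k$. Then $x_i-x_k$ annihilates this input. If some $s_i$, say $s_1$, is rational, choose $g_1=G_{s_1}$ and apply Lemma~\ref{lem:holonomic}. In either case the law does not identify $c$.
\end{proof}

With one input, the type can be taken into account as well.

\begin{theorem}\label{thm:siso}
Let $m=1$.
\begin{enumerate}
\item If $g$ does not have rational growth, then $g\circ\chi$ is identifying.
\item If $g$ converges, then $g\circ\chi$ identifies no plant.
\item For every rational $s>0$ and every $\theta\in\,]0,\infty[$, there is a $g$ with $\tau_s(g)=\theta$ such that $g\circ\chi$ is not identifying.
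\end{enumerate}
\end{theorem}

\begin{proof}
(1) Suppose that the law fails to identify a plant $c$ with $F_c[g(0)]\neq0$. In the notation of Lemma~\ref{lem:normal}, $\bar u$ is not universal. Take $e_0,e_1$ from Lemma~\ref{lem:shift} for $\bar u$, and consider the admissible operator
\[
\Phi(w)=\Phi_{e_0}(w)+t^Nw\,\Phi_{e_1}(w).
\]
By Theorem~\ref{thm:clock}, $\Phi(w_{\bar u})=0$, and the symbols of $\Phi_{e_0}$ and $\Phi_{e_1}$ vanish at infinity. The symbols of $\Phi$ at $w_{\bar u}$ therefore satisfy
\[
\sum_{l\geq0}\lambda_l(\infty)\,t^l=t^N\Phi_{e_1}(w_{\bar u})=t^N\big(F_{e_1}[\bar u]\circ T_{\bar u}\big)\neq0.
\]
By Lemma~\ref{lem:peak}(b), $w_{\bar u}$ has rational growth. By \eqref{eq:type}, so does $g$.

(2) For any plant $c$ and convergent law $d$, the nonzero series $x_1-x_0(d\wf c)$ is locally convergent. It annihilates the closed-loop input by \eqref{eq:loop}.

(3) Take $g(z)=G_s(\kappa z)$ with $\kappa=\theta/\tau_s(G_s)$, and apply Lemma~\ref{lem:holonomic} to the closed-loop input of $c=(x_0,0,\ldots,0)$.
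\end{proof}

In particular, every divergent law of order zero is identifying when $m=\ell=1$, however slowly it diverges. An example is $\sum_{n\geq2}(\log n)^ny^n$.

For the plant $c=x_0$, the closed-loop input is $g(t)$. This special case is the counterpart for Chen-Fliess series of the theorem of Maillet, Ramis, Malgrange and Sibuya.

\begin{corollary}\label{cor:open}
If $m=1$ and $u\in\R[[t]]$ satisfies $F_e[u]=0$ for some nonzero $e\in\LC$, then $u$ has rational growth. For any $m$, an input whose components have distinct irrational Gevrey orders is universal.
\end{corollary}

The following example shows how a divergent law corresponds to an actual experiment.

\begin{example}
For $s>0$ and $a\in\R$, define
\[
f(y)=a+\int_0^\infty\frac{y\,\exp(-r)}{1+r^{2s}y^2}\,dr.
\]
Differentiation under the integral sign shows that $f$ is smooth on $\R$ and has Taylor series $a+G_s$ at the origin. Apply $u=f(y)$ to a real analytic single-input, single-output system
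\[
\dot z=A_0(z)+A_1(z)u,\qquad z(0)=z_0,\qquad y=H(z),\qquad H(z_0)=0.
\]
Its generating series $c$ is a plant \cite{Fliess}. The closed-loop output is smooth, and its Taylor series at $t=0$ solves \eqref{eq:loop}. Suppose that $s$ is irrational and that $F_c[a]\neq0$. By Theorem~\ref{thm:main}, any other system of this form, of any dimension, with the same closed-loop output on some interval $[0,\epsilon]$ has generating series $c$.

Consider the pendulum $\ddot y+\sin y=u$ with $y(0)=0$ and $\dot y(0)=1$, which is studied in \cite{VG}. Under the law $u=\sin y$ used there, its free response is $y=t$, the same as that of the plant $x_0$. Under the law above with $a=0$ and $s=\sqrt2$, no other plant shares its free response.
\end{example}

\section{Identification by Convergent Feedback Laws}\label{sec:conv}

Since one convergent law never suffices, this section considers families of them. A Wronskian turns a finite dimensional space of relations into a single relation.

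\begin{lemma}\label{lem:wronski}
Let $W\neq0$ be a finite dimensional subspace of $\LC$. There is a nonzero $e\in\LC$ that annihilates every input annihilated by some nonzero element of $W$.
\end{lemma}

\begin{proof}
Let $e_1,\ldots,e_n$ be a basis of $W$, and let $e$ be the determinant of the matrix $(x_0^{n-i}e_k)_{i,k=1}^n$ in the shuffle algebra. Then $F_e[u]$ is the Wronskian of the $(n-1)$-fold integrals of $F_{e_1}[u],\ldots,F_{e_n}[u]$. It vanishes exactly when these formal series are linearly dependent over $\R$. They are independent for a universal input, which exists by Corollary~\ref{cor:open}. Hence $e\neq0$.
\end{proof}

\begin{theorem}\label{thm:nogo}
Let $c$ be a plant and $\mathcal{D}$ a finite dimensional vector space of convergent laws. There is a plant $c'\neq c$ with the same free response as $c$ under every law in $\mathcal{D}$.
\end{theorem}

\begin{proof}
For $d\in\mathcal{D}$ with first component $d_1$, the nonzero series $x_1-x_0(d_1\wf c)$ annihilates the closed-loop input of $c$. These series span a finite dimensional subspace of $\LC$. Add the series given by Lemma~\ref{lem:wronski} to one component of $c$, and apply Lemma~\ref{lem:reduce}.
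\end{proof}

Thus polynomial laws of bounded degree never suffice. The final theorem shows that two parameters are enough if one of them enters nonlinearly.

Its proof uses the following case of \cite[Theorem 1]{DDMS}. Consider a family of meromorphic functions on $\C$ that are holomorphic at $0$. If no nontrivial $\C$-linear combination of them is the derivative of a meromorphic function on $\C$, then their iterated integrals from $0$, including the empty one, are linearly independent over the field of meromorphic functions on $\C$. The use of the poles of $\tanh$ to obtain independence is familiar from the theory of neural networks; see, for example, \cite{VB}.

\begin{theorem}\label{thm:tanh}
Let $a\in\R^m$, and let $c$ be a plant with $F_c[a]\neq0$. Suppose that a plant $c'$ has the same free response as $c$ under the law
\[
u_i=a_i+b\tanh(2^ik\chi(y)),\qquad i=1,\ldots,m,
\]
for all positive integers $b$ and $k$. Then $c'=c$.
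\end{theorem}

\begin{proof}
Use the notation of Lemma~\ref{lem:normal}, and put $\phi_i(z)=\tanh(2^iz)$ and $y_0=F_{\bar c}[0]$. The equation $\bar u=b\phi(kF_{\bar c}[\bar u])$ shows that the coefficients of $\bar u$ are polynomials in $(b,k)$ and that $\bar u=b\phi(ky_0)+O(b^2)$. If $c'\neq c$, then Lemma~\ref{lem:reduce} provides a nonzero $e$ with $F_e[\bar u]=0$ for all positive integers $b,k$, and hence for all real $b,k$.

Let $r$ be the least number of input letters in a word of the support of $e$, and let $e'$ be the part of $e$ with exactly $r$ input letters. Taking the coefficient of $b^r$ gives $F_{e'}[\phi(ky_0)]=0$. Let $n$ be the order of $e'$, and let $e''\neq0$ be its part of length $n$. Set $k=1/(\alpha\epsilon^N)$, apply \eqref{eq:time} with $T=\epsilon t$, divide by $\epsilon^n$, and let $\epsilon\to0$ in each coefficient. The result is $F_{e''}[\psi]=0$, where $\psi_i(t)=\tanh(2^it^N)$.

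Each $\psi_i$ has infinitely many poles, all simple, and the pole sets for different $i$ are disjoint. Therefore $\sum_iq_i\psi_i$ has a nonzero residue unless all the polynomials $q_i$ are zero. By the result quoted above, the iterated integrals of the functions $t^j\psi_i$, $j\geq0$, $1\leq i\leq m$, are linearly independent over $\R[t]$.

Integration by parts expresses $F_{e''}[u]$, for arbitrary $u$, as a linear combination of iterated integrals of the functions $t^ju_i$, with coefficients in $\R[t]$ that do not depend on $u$. Taking $u=\psi$ shows that all of these coefficients vanish. Hence $F_{e''}=0$, contrary to Lemma~\ref{lem:unique}.
\end{proof}

\begin{example}
The choice of saturation matters. Let $m=\ell=1$ and $c=x_0$. Under the law $b\arctan(ky)$, the closed-loop input satisfies $((1+k^2t^2)u')'=0$. By Lemmas~\ref{lem:holonomic} and \ref{lem:wronski}, one nonzero series $e\in\LC$ annihilates these inputs for all $b$ and $k$. The plants $x_0$ and $x_0+e$ have the same free response under every such law, although some law $b\tanh(ky)$ separates them.
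\end{example}

\section{Conclusions}

One free response under a suitable formal static feedback determines a proper, locally convergent Chen-Fliess series, provided that the series responds to the constant term of the law. For laws depending on a single output, or on the sum of squares of several outputs, the Gevrey orders of the components guarantee this exactly when they are distinct and none is rational. With one input, failure requires a convergent law or one of rational order and finite nonzero type. The proofs combine a change of time with a growth theorem for formal zeros of nonlinear integral operators. Among convergent laws, no finite dimensional space identifies any plant, whereas a two-parameter family of hyperbolic tangents identifies every plant that responds to its constant term.

\end{document}
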